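# Variance Reduction without Submodularity: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for the TruVaR algorithm is stated in terms of $C^*(\xi,M)$, the least cost of samples that bring the posterior standard deviation of a Gaussian process down to $\xi$ on a set $M$. It assumes that variance reduction is submodular. We ask how closely an efficient algorithm can approach $C^*$ for an arbitrary kernel. Let $m=|M|$, and let $\kappa$ be one plus the largest signal-to-noise ratio. We show that the answer is the factor $L\ge\kappa$ that solves $L-\kappa-\kappa\ln(L/\kappa)=\ln m$. A randomized greedy algorithm attains $(1+\epsilon)L+O_\epsilon(1)$ for all kernels, costs and noise levels. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm attains $(1-\epsilon)L$, at any signal-to-noise ratio from constant to polylogarithmic in $m$. The factor $L$ has order $\kappa+\ln m$, whereas the selection rule of TruVaR can lose $\kappa\ln m$. As a consequence, we obtain cost guarantees for Bayesian optimization and level-set estimation with no assumption on the kernel.

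## 1 Introduction

Bogunovic, Scarlett, Krause and Cevher [1] reduce Bayesian optimization (BO) and level-set estimation (LSE) to a sequence of covering problems. In each epoch, their algorithm TruVaR buys noisy samples until the posterior standard deviation is at most $(1+\bar\delta)\xi$ at each of $m$ remaining candidates. They bound the cost of the epoch by $C^*\ln\frac{m}{\bar\delta^2\xi^2}+c_{\max}$.

This bound assumes that variance reduction is submodular. The assumption fails when samples are complementary, for instance when their difference cancels a nuisance that obscures each of them. The bound also requires $\bar\delta>0$, although the experiments of [1] use $\bar\delta=0$.

What is the best factor that can replace the logarithm when both conditions are dropped? Noise limits how complementary samples can be, so the answer should depend on $\kappa=1+\max_x\sigma^{-2}(x)$. We show that, to first order, it is

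$$
L(\kappa,m)=\inf_{\lambda>0}\frac{\lambda\kappa+\ln m}{1-e^{-\lambda}}. \tag{1}
$$

Optimizing over $\lambda$ gives the equation in the abstract, and elementary bounds give

$$
\kappa+\ln m\le L(\kappa,m)\le\big(\sqrt\kappa+\sqrt{\ln m}\big)^2. \tag{2}
$$

The set cover threshold $\ln m$ is the time needed to collect $m$ coupons that each arrive at unit rate. In the same sense, $L$ is the time needed to collect $\kappa$ copies of each, as in the double Dixie cup problem [14].

### 1.1 Previous Work

Logarithmic guarantees from truncated submodular objectives go back to [2] in this setting. Conditions for submodularity of variance reduction are given in [3, 4].

For general kernels, the usual tool is the submodularity ratio [5]. For Bayesian A-optimal design it is at least $1/\kappa$ [6]. Mussmann [7] recently proved the same bound for the reciprocal risk, and showed that greedy selection can lose a factor of order $\kappa$ in risk. Inserting such a ratio into the argument of [1] multiplies the logarithm by $\kappa$, and still requires $\bar\delta>0$.

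Another line of work rounds a convex relaxation [8, 9]. These methods need a number of samples above an effective dimension, and they lose a factor in the variance. Such a loss cannot in general be exchanged for a bounded factor in cost. For example, let $f(x)=\sqrt{1-\xi^2}\,\zeta+\xi\zeta_x$ with independent standard normals. A bounded number of samples reaches $(1+\bar\delta)\xi$ everywhere, while reaching $\xi$ requires sampling every point.

Jakkala et al. [10] study the exact constraint. They count a target as covered when a single sample suffices for it, and obtain the set cover bounds for this surrogate. Their benchmark therefore excludes designs whose samples act jointly.

Our lower bound builds on Feige's partition systems [11] and the label cover theorem of Dinur and Steurer [12]. Poisson estimates for multiple coverage in partition systems appear in [13]. Our algorithm borrows exponential potentials from covering algorithms [15], the perceptron argument [16], and recency weights from move-to-front coding [17].

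### 1.2 Contributions

We give an algorithm, *anchored variance reduction*, that meets all $m$ constraints exactly at cost $((1+\epsilon)L+O_\epsilon(1))C^*$. This replaces the product $\kappa\ln m$ by a quantity of the order of the sum. The main idea is to measure the progress of each target by quadratic programs, which the algorithm adapts after its own failed attempts.

We prove a hardness result with the same leading constant, and we show that TruVaR's rule does incur the product. The results are theoretical, and we report no experiments.

## 2 Problem Setup and Proposed Algorithm

**Setup:** Let $f$ be a centered Gaussian process on a finite domain $D$, with kernel $k$ and $k(x,x)=1$. A sample at $x$ costs $c(x)\ge c_{\min}>0$ and has independent Gaussian noise of variance $\sigma^2(x)>0$. A *design* is a multiset $S$ of points. We write $c(S)$ for its cost and $\sigma_S^2(z)$ for the resulting posterior variance at $z$. For a set $M\subseteq D$ of $m$ *targets* and $\xi\in(0,1)$,

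$$
C^*(\xi,M)=\min\{c(S):\sigma_S(z)\le\xi\text{ for all }z\in M\}.
$$

A target is *open* if $\sigma_S(z)>\xi$, and *closed* otherwise. Variances do not depend on the observed values, so a design can be planned and revised before any sample is bought.

Choose unit vectors $\phi(x)$ with $k(x,x')=\phi(x)^T\phi(x')$. Put $u_x=\phi(x)/\sigma(x)$ and $A_S=I+\sum_{x\in S}u_xu_x^T$. Then $\|u_x\|^2\le\kappa-1$ and $\sigma_S^2(z)=\phi(z)^TA_S^{-1}\phi(z)$.

**Anchors and deficits:** Fix a target $z$, which we omit from the notation, and set

$$
y=\phi(z)/\xi,\qquad B_S=yy^T-A_S,\qquad [g,h]=g^TB_\emptyset h.
$$

The target is open exactly when $B_S$ has a positive eigenvalue. Since $\|y\|>1$, the form $[\cdot,\cdot]$ is Lorentzian. On the convex cone $\mathcal K=\{h:[h,h]>0,\ y^Th>0\}$, write $|h|=[h,h]^{1/2}$. We use two standard facts for $g,h\in\mathcal K$: the inequality $[g,h]\ge|g||h|$ holds, and $-[\cdot,\cdot]$ is an inner product on $g^\perp=\{v:[g,v]=0\}$.

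An *anchor* is a vector $g\in\mathcal K$ with $|g|=1$. Its *deficit* is

$$
d_S(g)=\max\{h^TB_Sh:[g,h]=1\}. \tag{3}
$$

This is a strictly concave quadratic program, with maximizer $h_S(g)$. The deficit equals $1$ at $S=\emptyset$ and is non-increasing in $S$. It is positive exactly when $z$ is open, and then $h_S(g)\in\mathcal K$.

One can read $d_S(g)$ as the precision with which the linear functional $B_\emptyset g$ would have to be observed in order to close $z$. The anchor $g_0=\xi\phi(z)/\sqrt{1-\xi^2}$ corresponds to observing $f(z)$ itself, and its deficit is $(\xi^{-2}-\sigma_S^{-2}(z))/(\xi^{-2}-1)$.

**The algorithm:** Fix $\epsilon\in(0,1/20]$ and a budget guess $b\ge c_{\min}$. Let $K=\max\{\kappa,K_0(\epsilon)\}$, where $K_0(\epsilon)$ is a sufficiently large constant. Let $\lambda$ minimize $(\lambda K+\ln m)/(1-e^{-\lambda})$ over $\lambda\ge\epsilon$, and put

$$
\gamma=(1-7\epsilon)(1-e^{-\lambda}),\quad W=\lceil\ln K\rceil,\quad a_0=\frac{(1-\xi^2)c_{\min}}{4K^2b},\quad H=W+2+\log_2\frac1{a_0}.
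$$

Each target keeps a list of *records* $(\tilde h_r,a_r)$, indexed by age $r=1,2,\dots$. Its anchor set $\mathcal G_z$ consists of $g_0$ and all vectors $G/|G|$, where $G$ is the sum of a nonempty subset of its $W$ newest vectors $\tilde h_r$. Thus $|\mathcal G_z|\le2^W\le2K$. For open $z$, define

$$
T_z(S)=\min\Big\{1,\frac{d_S(g_0)}{a_0}\Big\}+\epsilon K\sum_{r\ge1}\frac1{r^2}\min\Big\{1,\frac{d_S(g_0)}{2a_r}\Big\}, \tag{4}
$$

where the sum runs over the existing records. In place of TruVaR's sum of truncated variances, we use

$$
\Phi(S)=\sum_{z\text{ open}}\ \sum_{g\in\mathcal G_z}\exp\big(\lambda(Kd_S(g)+T_z(S))\big). \tag{5}
$$

The deficits drive most of the progress. The term $T_z$ takes over when a target is nearly closed.

> **Algorithm 1: Anchored variance reduction (one run)**
>
> Start with $S=\emptyset$ and no records. While some target is open:
>
> 1. Choose $x$ with $c(x)\le b$ maximizing $(\Phi(S)-\Phi(S+x))/c(x)$.
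> 2. If this ratio is at least $\gamma\Phi(S)/b$, add $x$ to $S$.
> 3. Otherwise the run *stalls*: call Algorithm 2 and reset $S=\emptyset$.
>
> Return $S$. Abort if the number of stalls exceeds $2mH/\epsilon$.

> **Algorithm 2: Record update**
>
> 1. Draw a pair $(z,g)$ with probability proportional to its term in (5).
> 2. Let $\bar d=\max_{g'\in\mathcal G_z}d_S(g')$. Set $\hat g=g$ if $\bar d\ge K^{-1/2}$, and $\hat g=g_0$ otherwise.
> 3. Give $z$ the new record
>
> $$\tilde h=h_S(\hat g)\sqrt{\max\{\bar d,K^{-1/2}\}/d_S(\hat g)},\qquad a=d_S(g_0).$$

For a failure probability $\delta$, the full algorithm makes $\lceil\log_2(1/\delta)\rceil$ independent runs for each $b=c_{\min}(1+\epsilon)^i$, $i=0,1,\dots$. It outputs the first design returned.

## 3 Theoretical Bounds

We call an algorithm *efficient* if it uses a number of operations polynomial in $|D|$, $\kappa$, $C^*/c_{\min}$, $\ln\frac1{1-\xi}$ and $\ln\frac1\delta$. The ratio $C^*/c_{\min}$ bounds the number of samples in an optimal design. The upper bound counts operations on real numbers, and the lower bound is in the usual bit model. Proofs are in the supplementary material.

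### 3.1 General Result

**Theorem 3.1.** *Fix $\epsilon>0$. For every kernel, cost function and noise function, there is an efficient randomized algorithm that with probability at least $1-\delta$ returns a design $S$ with $\max_{z\in M}\sigma_S(z)\le\xi$ and*

$$
c(S)\le\big((1+\epsilon)L(\kappa,m)+O_\epsilon(1)\big)\,C^*(\xi,M).
$$

The leading term cannot be improved, even with homoscedastic noise.

**Theorem 3.2.** *Fix $\epsilon>0$ and $C\ge1$. Let $\rho(m)$ be rational and polynomial-time computable, with $1/C\le\rho(m)\le(\ln m)^C$ for large $m$. Consider instances with $\sigma^2(x)=1/\rho(m)$ for all $x$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient randomized algorithm returns a feasible design of cost at most*

$$
(1-\epsilon)\,L(1+\rho(m),m)\,C^*(\xi,M)
$$

*with probability at least $2/3$ on all such instances with $m$ large.*

### 3.2 Results for Specific Settings

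**Three noise regimes:** For fixed noise, (2) gives $L\sim\ln m$. Thus the leading term obtained under submodularity is attainable for every kernel. When $\kappa\gg\ln m$, we have $L\sim\kappa$, and the number of targets has no first-order effect. In between, the two effects interact: $\kappa=\ln m$ gives $L\approx3.146\ln m$.

**The TruVaR rule:** With $M$ held fixed, TruVaR picks the point that most decreases $\sum_{z\in M}\max\{\sigma_S^2(z),\xi^2\}$ per unit cost. It stops once $\max_{z\in M}\sigma_S(z)\le(1+\bar\delta)\xi$. No analysis of this rule can give Theorem 3.1.

**Proposition 3.3.** *For every $\sigma^2>0$ and $\epsilon>0$, there is $\xi\in(0,1)$ with the following property. For every $m$, some instance with noise variance $\sigma^2$ makes the TruVaR rule spend at least $(1-\epsilon)\kappa\ln m\cdot C^*(\xi,M)$, for all $\bar\delta\ge0$ with $(1+\bar\delta)\xi<1$.*

**Optimization and level-set estimation:** Put $\eta_i=2^{1-i}$, $\beta_i=2\ln\frac{|D|\pi^2i^2}{3\delta}$ and $\xi_i=\eta_i/\sqrt{\beta_i}$. Start from $M_0=D$. In epoch $i$, buy the design that Theorem 3.1 gives for $(\xi_i,M_{i-1})$, with failure probability $\delta2^{-i-1}$. Then give each point of $M_{i-1}$ the interval of radius $\eta_i$ around its posterior mean.

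For BO, form $M_i$ by discarding the points whose interval lies entirely below another. For LSE at level $f_0$, classify and remove the points whose interval excludes $f_0$. As in [1], let $\overline M_0=D$ and

$$
\overline M_i=\{x:f(x)\ge\max f-4\eta_i\}\ \ \text{(BO)},\qquad \overline M_i=\{x:|f(x)-f_0|\le2\eta_i\}\ \ \text{(LSE)}.
$$

Call the outcome *$\alpha$-accurate* if no maximizer was discarded and all remaining points are $\alpha$-optimal (BO), or if all classifications are correct and all remaining points have $|f(x)-f_0|\le\alpha/2$ (LSE).

**Corollary 3.4.** *For every kernel, with probability at least $1-\delta$, this procedure is $\alpha$-accurate after the first epoch $I$ with $4\eta_I\le\alpha$, and has spent at most*

$$
\sum_{i\le I:\ \overline M_{i-1}\ne\emptyset}\big((1+\epsilon)L(\kappa,|\overline M_{i-1}|)+O_\epsilon(1)\big)\,C^*(\xi_i,\overline M_{i-1}).
$$

## 4 Conclusion

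The approximation threshold for $C^*$ is $L(\kappa,m)$, so dropping submodularity changes its order by an additive signal-to-noise term. The results have three limitations:

- **Constants:** The constant $K_0(\epsilon)$ in our proof is very large. We make no claim about practical performance.
- **Exactness:** The hard instances have $\xi$ close to $1$ and non-uniform costs. They do not constrain methods that may miss $\xi$ by a constant factor.
- **Scope:** Theorem 3.2 concerns the covering problem within an epoch. It is not a lower bound for every adaptive BO or LSE policy, or for a particular kernel such as the squared exponential.

## References

1. I. Bogunovic, J. Scarlett, A. Krause, V. Cevher. Truncated variance reduction: A unified approach to Bayesian optimization and level-set estimation. NIPS, 2016.
2. A. Krause, H. B. McMahan, C. Guestrin, A. Gupta. Robust submodular observation selection. JMLR, 2008.
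3. A. Das, D. Kempe. Algorithms for subset selection in linear regression. STOC, 2008.
4. Y. Ma, R. Garnett, J. Schneider. Submodularity in batch active learning and survey problems on Gaussian random fields. arXiv:1209.3694.
5. A. Bian, J. Buhmann, A. Krause, S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. arXiv:1703.02100.
6. C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. arXiv:1904.09354.
7. S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642.
8. M. Dereziński, F. Liang, M. Mahoney. Bayesian experimental design using regularized determinantal point processes. arXiv:1906.04133.
9. R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. arXiv:2105.05806.
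10. K. Jakkala, J. Wakulicz, D. Dansereau, S. Akella, L. Liu, J. O'Kane. Informative path planning with Gaussian processes: Error bounds, algorithms, and benchmarks. arXiv:2611.16877.
11. U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.
12. I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC, 2014; arXiv:1305.1979.
13. S. Barman, O. Fawzi, S. Ghoshal, E. Gürpınar. Tight approximation bounds for maximum multi-coverage. arXiv:1905.00640.
14. D. Newman, L. Shepp. The double Dixie cup problem. Amer. Math. Monthly, 1960.
15. N. Young. Randomized rounding without solving the linear program. SODA, 1995.
16. A. Novikoff. On convergence proofs on perceptrons. Symp. Mathematical Theory of Automata, 1962.
17. J. Bentley, D. Sleator, R. Tarjan, V. Wei. A locally adaptive data compression scheme. CACM, 1986.

# Supplementary Material

## A Proof of General Result (Theorem 3.1)

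We first bound the cost of any returned design. We then show that a run with $b\ge C^*$ is unlikely to abort. The phrase "for large $K$" refers to the choice of $K_0(\epsilon)$.

### A.1 Cost of a returned design

The records are fixed between stalls. Each added point multiplies $\Phi$ by at most $e^{-\gamma c(x)/b}$, and $\Phi\ge1$ while a target is open. The last point costs at most $b$, so

$$
c(S)\le b\big(1+\gamma^{-1}\ln\Phi(\emptyset)\big).
$$

Since $T_z\le1+2\epsilon K$ and $\lambda\ge\epsilon$, for large $K$ we have

$$
\ln\Phi(\emptyset)\le\ln m+W+\lambda(K+1+2\epsilon K)\le(1+3\epsilon)(\lambda K+\ln m).
$$

Restricting (1) to $\lambda\ge\epsilon$ loses a factor of at most $1+\epsilon$. Indeed, $1\le\lambda/(1-e^{-\lambda})\le1+\lambda$, and the term in $\ln m$ decreases with $\lambda$. Also $L(K,m)\ge K\ge1/\epsilon$. Hence $c(S)\le(1+O(\epsilon))L(K,m)\,b$.

If $K=K_0(\epsilon)>\kappa$, then taking $\lambda=\ln(1/\epsilon)$ in (1) gives $L(K,m)\le\frac{\ln m}{1-\epsilon}+O_\epsilon(1)$. In either case,

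$$
c(S)\le\big((1+O(\epsilon))L(\kappa,m)+O_\epsilon(1)\big)\,b. \tag{6}
$$

### A.2 Progress from the samples of an optimal design

**Lemma A.1.** *Suppose $z$ is open after $S+x$. Let $d=d_S(g)$, $h=h_S(g)$ and $e_x=(u_x^Th)^2$. Then*

$$
d-d_{S+x}(g)\ge\frac{e_x}{K+e_x/d}.
$$

*For $g=g_0$, the left side is at least $e_x/K$.*

*Proof.* Put $\psi=B_\emptyset g$. The optimality condition for (3) is $B_Sh=d\psi$. Since $y^TA_S^{-1}y>1$, the Sherman–Morrison formula gives

$$
B_S^{-1}=-A_S^{-1}+\frac{A_S^{-1}yy^TA_S^{-1}}{y^TA_S^{-1}y-1}\succeq-I.
$$

Thus $B_S^{-1}\psi=h/d$ and $\psi^TB_S^{-1}\psi=1/d$, and the analogous identities hold for $S+x$. Both $B_S$ and $B_{S+x}$ are invertible with exactly one positive eigenvalue. Therefore

$$
1-u_x^TB_S^{-1}u_x=\det B_{S+x}/\det B_S\in(0,K].
$$

A second use of Sherman–Morrison gives $1/d_{S+x}(g)\ge1/d+e_x/(Kd^2)$, which rearranges to the first claim.

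Now let $g=g_0$. Every $v\in g_0^\perp$ has $y^Tv=0$, so $v^TB_Sv\le-\|v\|^2$. Also $v^TB_Sh=0$. By Cauchy–Schwarz,

$$
(h+v)^TB_{S+x}(h+v)\le d-\|v\|^2-(u_x^Th+u_x^Tv)^2\le d-\frac{e_x}{1+\|u_x\|^2}.\qquad\square
$$

From now on, assume $b\ge C^*$. Fix an optimal design $S^*$, and write $E(h)=\sum_{x\in S^*}(u_x^Th)^2$.

**Lemma A.2.** *Each target has an anchor $g^*$ such that $E(h)\ge[g^*,h]^2$ for all $h$. The number $\tau=[g^*,g_0]^{-2}$ satisfies $\tau\ge4Ka_0$. Moreover, whenever $a=d_S(g_0)>0$,*

$$
E(h_S(g_0))\ge\frac{(\tau+a)^2}{4\tau}. \tag{7}
$$

*Proof.* Let $U=\sum_{x\in S^*}u_xu_x^T$. By feasibility and continuity, some $t\in(0,1]$ has $y^T(I+tU)^{-1}y=1$. The vector $p=(I+tU)^{-1}y$ satisfies $y^Tp=1$ and $B_\emptyset p=y-p=tUp$. As $B_\emptyset$ is invertible, $Up\ne0$, and so $[p,p]=tp^TUp>0$. Set $g^*=p/|p|$. Cauchy–Schwarz gives

$$
[g^*,h]^2=t^2(g^{*T}Uh)^2\le t\,[g^*,g^*]\,h^TUh\le E(h).
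$$

In particular,

$$
\frac1\tau\le E(g_0)\le\frac{K|S^*|}{1-\xi^2}\le\frac{Kb}{c_{\min}(1-\xi^2)}=\frac1{4Ka_0}.
$$

For (7), put $C=[g^*,g_0]\ge1$ and $h=h_S(g_0)$. Write $g^*=Cg_0+v^*$ and $h=g_0+v$, with $v,v^*\in g_0^\perp$. Then $-[v^*,v^*]=C^2-1$. Also $-[v,v]\le1-a$, because $[h,h]\ge h^TB_Sh=a$. Hence

$$
[g^*,h]\ge C-\sqrt{(C^2-1)(1-a)}\ge C-\frac12\Big(\frac{C^2-1}C+C(1-a)\Big)=\frac12\Big(\frac1C+Ca\Big).
$$

Squaring proves (7). $\square$

### A.3 Few records are bad

The following notions are used only in the analysis. The *level* of a record $(\tilde h,a)$ is $j=\lfloor\log_2(a/\tau)\rfloor$. Put $R_j=(\epsilon/32)^{1/2}K^{1/8}2^{|j|/4}$. A new record is *bad* if it has either of two types:

- **Type I:** $[g^*,\tilde h]<1-\epsilon$.
- **Type II:** $a>a_0$, and no existing record of this target has level $j$ and age $r\le R_j$.

**Lemma A.3.** *At most $\epsilon n+H$ of the first $n$ records of any target are bad.*

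*Proof.* When a record is created, $\tilde h\in\mathcal K$ and $\tilde h^TB_S\tilde h=\max\{\bar d,K^{-1/2}\}$. By (3), this quantity is at most $\bar d\,[g',\tilde h]^2$ for every current anchor $g'$. It is also at most $|\tilde h|^2$. Therefore

$$
|\tilde h|\ge K^{-1/4},\qquad[g',\tilde h]\ge1\quad\text{for all }g'\in\mathcal G_z. \tag{8}
$$

*Type I.* Take at most $W$ consecutive records, and let $h^1,\dots,h^s$ be the vectors of type I among them, in order of creation. Put $G_i=h^1+\dots+h^i$ and $n_i=|G_i|$. The vector $G_i/n_i$ was an anchor when $h^{i+1}$ was created, so (8) gives

$$
n_1\ge K^{-1/4},\qquad n_{i+1}^2\ge n_i^2+2n_i.
$$

Since $n_{i+1}\ge\sqrt{2n_i}$, the sequence reaches $1$ within $O(\ln\ln K)$ steps. After that, $n_i^2$ grows by at least $2$ per step. So $n_i\ge1/\epsilon$ for $i\ge s_0$, where $s_0=O(\ln\ln K+\epsilon^{-2})$. From then on,

$$
n_{i+1}\ge n_i+1-\frac1{2n_i}\ge n_i+1-\frac\epsilon2.
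$$

On the other hand, $n_s\le[g^*,G_s]\le(1-\epsilon)s$. Thus $(s-s_0)(1-\epsilon/2)\le(1-\epsilon)s$, which gives $s\le2s_0/\epsilon$. For large $K$ this is at most $\epsilon W/2$. Splitting the first $n$ records into blocks of length $W$, we find at most $\epsilon n/2+W$ records of type I.

*Type II.* Two such records of the same level $j$ are more than $R_j$ positions apart, so there are at most $1+n/R_j$ of them. At most $2+\log_2(1/a_0)$ levels meet $(a_0,1]$. For large $K$, we have $\sum_{j\in\mathbb Z}1/R_j\le\epsilon/2$. Adding the two counts proves the lemma. $\square$

### A.4 A stall often produces a bad record

**Lemma A.4.** *At every stall, conditionally on the past, the new record is bad with probability at least $2\epsilon$.*

*Proof.* Call a pair $(z,g)$ *dominated* if $d_S(g)<\bar d-\epsilon K^{-1/2}$. Compare its term in (5) with the largest term of the same target. This shows that a dominated pair is drawn with probability at most $2^We^{-\epsilon^2\sqrt K}$, which is at most $\epsilon$ for large $K$.

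Call a pair *good* if it is not dominated and the record it would create is not bad. For a good pair, let $\Delta_x\ge0$ be the decrease in $Kd_S(g)+T_z(S)$ on adding $x$, with $\Delta_x=\infty$ if $x$ closes $z$. We claim that

$$
\sum_{x\in S^*}\Delta_x\ge(1-\epsilon)^4. \tag{9}
$$

We may assume that no single $x\in S^*$ closes $z$, so that Lemma A.1 applies.

*Case 1: $\bar d\ge K^{-1/2}$.* Put $d=d_S(g)\ge(1-\epsilon)\bar d$ and $h=h_S(g)$. The record is not of type I, so

$$
E(h)\ge[g^*,h]^2=[g^*,\tilde h]^2\,d/\bar d\ge(1-\epsilon)^3.
$$

Since $Kd\ge(1-\epsilon)\sqrt K$, Lemma A.1 gives, for large $K$,

$$
\sum_{x\in S^*}\Delta_x\ge\sum_{x\in S^*}\frac{e_x}{1+e_x/(Kd)}\ge\frac{E(h)}{1+E(h)/(Kd)}\ge(1-\epsilon)^4.
$$

*Case 2: $\bar d<K^{-1/2}$.* Put $a=d_S(g_0)$ and $h=h_S(g_0)$. By Lemma A.1, the decreases in $d_S(g_0)$ caused by the individual points of $S^*$ sum to at least $E(h)/K$.

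If $a\le a_0$, the first term of (4) is linear in the deficit on $[0,a]$, with slope $1/a_0$. Lemma A.2 then gives $\sum_x\Delta_x\ge\tau/(4Ka_0)\ge1$.

Otherwise, let $j$ be the level of the record. It is not of type I, so $E(h)\ge(1-\epsilon)^2a\sqrt K$. From (7), also $E(h)\ge a2^{|j|}/8$. Taking the geometric mean,

$$
E(h)\ge\tfrac18\,aK^{1/4}2^{|j|/2}.
$$

The record is not of type II, so some $r\le R_j$ has $a/2<a_r<2a$. The corresponding term of (4) is linear on $[0,a]$, with slope at least $\epsilon K/(4R_j^2a)$. Hence $\sum_x\Delta_x\ge\epsilon E(h)/(4R_j^2a)\ge1$. This proves (9).

The function $1-e^{-\lambda t}$ is increasing, concave and subadditive. So every good pair satisfies

$$
\sum_{x\in S^*}(1-e^{-\lambda\Delta_x})\ge(1-\epsilon)^4(1-e^{-\lambda}).
$$

Let $p$ be the probability of drawing a good pair. No term of (5) increases when a point is added, and every point of $S^*$ costs at most $b$. The stall condition therefore gives

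$$
p\,(1-\epsilon)^4(1-e^{-\lambda})\le\sum_{x\in S^*}\frac{\Phi(S)-\Phi(S+x)}{\Phi(S)}<\frac{\gamma\,c(S^*)}b\le\gamma.
$$

Thus $p<(1-7\epsilon)/(1-\epsilon)^4\le1-3\epsilon$. Removing the dominated pairs leaves probability at least $2\epsilon$ for a bad record. $\square$

### A.5 Completing the proof

Ignore the abort rule, and let $N$ be the number of stalls, capped at an arbitrary integer. Lemmas A.3 and A.4 bound the expected number of bad records from both sides:

$$
2\epsilon\,\mathbb EN\le\epsilon\,\mathbb EN+mH.
$$

Hence $\mathbb EN\le mH/\epsilon$ for every cap. By Markov's inequality, a run with $b\ge C^*$ aborts with probability at most $1/2$. With probability at least $1-\delta$, the full algorithm therefore stops at some $b\le(1+\epsilon)C^*$. The cost bound follows from (6) after rescaling $\epsilon$.

The argument of A.1 also shows that $O((K+\ln m)b/c_{\min})$ points are added between stalls. Each step solves $O(Km|D|)$ quadratic programs (3), and each program is a linear system. The algorithm is therefore efficient. $\blacksquare$

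## B Proof of Hardness (Theorem 3.2)

A *label cover* instance is a bipartite multigraph on $U\cup V$, with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. Labels $(a_u),(\beta_v)$ satisfy the edge $e=(u,v)$ if $\pi_e(a_u)=\beta_v$. The *value* is the largest fraction of edges that can be satisfied.

**Theorem** [12, Corollary 1.4]. *For every constant $c>0$, given an instance of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value $1$ from value at most $\omega=(\log n)^{-c}$.*

In the reduction, each useful sample is obscured by a nuisance. A satisfying labeling lets us remove all the relevant nuisances cheaply, and then one sample closes a target. Otherwise the nuisances remain, and a target needs about $\rho$ distinct samples.

### B.1 Construction

We may assume that $J=1/\epsilon$ is an integer, at least $10$. Replace $U$ and its edges by $J$ copies, which preserves the value. Let $p_u$ and $p_v$ be the endpoint distributions of a uniformly random edge.

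A *star* is a tuple $s=(e_1,\dots,e_J)$ of edges at a common vertex $v$, where the other endpoint $u_i$ of $e_i$ lies in the $i$-th copy of $U$. A *random star* draws $v$ with probability $p_v$, and then draws the $e_i$ independently and uniformly. Thus $\Pr[u_i=u]=Jp_u$ for $u$ in copy $i$.

The targets are the pairs $z=(s,w)$, with $s$ a star and $1\le w\le m_0=n^{J^2}$. There are at most $n^J$ stars, so the number $m$ of targets satisfies $m^{1-\epsilon}\le m_0\le m$. Write

$$
\rho=\rho(m),\qquad L=L(1+\rho,m),\qquad Q=L\ln m,\qquad\eta=1/m.
$$

Both $\rho$ and $Q$ are at most polylogarithmic in $n$. Choose $c$ so that $\rho Q^2\omega\to0$.

Draw independent uniform colorings $\chi_w:\Sigma\to[J]$. A *label point* is a pair $x=(u,a)$ with $a\in\Sigma$. It *serves* the target $(s,w)$ if $u=u_i$ and $\chi_w(\pi_{e_i}(a))=i$ for some $i$. Let $q_x(v,\beta)$ be the probability that a random edge $e$ at $u$ ends at $v$ and has $\pi_e(a)=\beta$.

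Identify the label points with elements of $[P]$, where $P$ is the smallest sufficient power of two. Let $\mathsf H$ be a $P\times P$ Hadamard matrix. Take orthonormal vectors $\zeta_x$, $\zeta_z$ and $\zeta_{v,\beta,i}$ for $i\in[P]$, and define the orthonormal nuisance vectors

$$
n_x=\sum_{v,\beta}\sqrt{q_x(v,\beta)}\;\zeta_{v,\beta,x}.
$$

The domain has three kinds of points, all with noise variance $1/\rho$. Here $N_z\le Jn$ is the number of label points serving $z$.

| Point | Feature vector | Cost |
|---|---|---|
| Label point $x=(u,a)$ | $\sqrt{1-\eta}\,n_x+\sqrt\eta\,\zeta_x$ | $p_u$ |
| Helper $(v,\beta,j)$, $j\in[P]$ | $P^{-1/2}\sum_i\mathsf H_{ji}\,\zeta_{v,\beta,i}$ | $\epsilon^2p_v/P$ |
| Target $z$ | $\sqrt\eta\sum_{x\text{ serves }z}\zeta_x+\sqrt{1-\eta N_z}\,\zeta_z$ | $L$ |

Finally, set $\xi^2=1-\eta^2\rho/(1+2\epsilon)$.

### B.2 Instances of value one

Take a satisfying labeling. Sample each $(u,a_u)$ once and each helper $(v,\beta_v,j)$ exactly $J$ times. This costs $1+\epsilon$.

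A target $(s,w)$ at $v$ is served by the sampled point $x=(u_i,a_{u_i})$ with $i=\chi_w(\beta_v)$. The sampled helpers are orthonormal, and their span contains $n_x$. They therefore measure the nuisance of $x$ with noise variance $\epsilon/\rho$.

Subtract $\sqrt{1-\eta}$ times this measurement from the sample at $x$. The resulting statistic has variance at most $\eta+(1+\epsilon)/\rho$, and covariance $\eta$ with $f(z)$. It reduces the variance at $z$ by at least $\eta^2\rho/(1+\epsilon+o(1))$, which closes $z$. Hence $C^*\le1+\epsilon$.

### B.3 A property of the colorings

Put $N_0=\lceil(1-5\epsilon)JL\rceil$ and $t=\lfloor(1-5\epsilon)\rho\rfloor$. Call a multiset $Y$ of pairs $(\beta,i)\in\Sigma\times[J]$ *admissible* if $|Y|\le N_0$ and no $\beta$ occurs with two different values of $i$. A coloring $\chi$ *hits* $(\beta,i)$ if $\chi(\beta)=i$.

**Lemma B.1.** *With probability $1-o(1)$, for every admissible $Y$, some $\chi_w$ hits at most $t$ elements of $Y$, counted with multiplicity.*

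*Proof.* Fix $Y$ and $w$. The distinct pairs of $Y$ are hit independently, each with probability $\epsilon$. Add independent dummy pairs of multiplicity zero until there are $N_0$ distinct pairs.

Given that exactly $t$ distinct pairs are hit, their expected total multiplicity is at most $t$. By Markov's inequality, it is at most $t$ with conditional probability at least $1/(t+1)$. So $\chi_w$ succeeds with probability at least

$$
\frac{\Pr[\mathrm{Bin}(N_0,\epsilon)=t]}{t+1}\ge\frac{\exp\big(-N_0\,\mathrm{KL}(t/N_0\,\|\,\epsilon)\big)}{(N_0+1)^2}.
$$

Let $\mu=\epsilon N_0\ge t$ and $F(\mu,t)=\mu-t-t\ln(\mu/t)$, with $F(\mu,0)=\mu$. Then

$$
N_0\,\mathrm{KL}(t/N_0\,\|\,\epsilon)=\int_t^\mu\frac{1-t/r}{1-r/N_0}\,dr\le\frac{F(\mu,t)}{1-\epsilon}.
$$

The function $F$ is homogeneous of degree one, and $F(L,1+\rho)=\ln m$. Each coordinate of $(\mu,t)$ is within $2$ of the corresponding coordinate of $(1-5\epsilon)(L,1+\rho)$. Hence $F(\mu,t)=(1-5\epsilon)\ln m+O(\ln L)$.

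The success probability is therefore at least $m^{-1+3\epsilon}$ for large $n$. All $m_0$ colorings fail with probability at most $\exp(-m^{2\epsilon})$. There are at most $(nJ+1)^{N_0}=\exp(\mathrm{polylog}\,m)$ choices of $Y$, so a union bound finishes the proof. $\square$

### B.4 Instances of value at most $\omega$

Assume the conclusion of Lemma B.1. Let $S$ cost at most $\ell=(1-6\epsilon)L$, so that it contains no target. We exhibit an open target.

Let $S_u$ be the set of labels $a$ with $(u,a)\in S$. Let $P\nu_{v,\beta}$ be the total number of samples in $S$ at the helpers $(v,\beta,\cdot)$. Then

$$
\sum_up_u|S_u|\le\ell,\qquad\sum_vp_v\sum_\beta\nu_{v,\beta}\le J^2\ell.
$$

Call $u$ *light* if $|S_u|\le Q$, and $v$ *light* if $\sum_\beta\nu_{v,\beta}\le Q$. The other vertices have mass $O(1/\ln m)$ on each side. For a label point $x$, put

$$
\Lambda_x=\sum_{v\text{ light}}\sum_\beta q_x(v,\beta)\,\nu_{v,\beta}.
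$$

**Choosing a star.** Label each $u$ uniformly from $S_u$, and each $v$ with probabilities proportional to $\nu_{v,\beta}$. Use an arbitrary label where there are no samples. The expected fraction of satisfied edges is at most $\omega$, so

$$
\sum_{u\text{ light}}p_u\sum_{a\in S_u}\Lambda_{(u,a)}\le Q^2\omega. \tag{10}
$$

Next fix $i\ne j$. Label each $v$ instead by drawing a random edge $e_j$ into copy $j$ and projecting a uniform label from $S_{u_j}$. Copy $i$ together with $V$ is the original instance. So a random star satisfies

$$
\Pr\big[u_i,u_j\text{ are light and }\pi_{e_i}(S_{u_i})\cap\pi_{e_j}(S_{u_j})\ne\emptyset\big]\le Q^2\omega. \tag{11}
$$

By (10), (11) and Markov's inequality, a random star has the following properties with probability $1-o(1)$:

- (a) Each $u_i$ is light, and at least a $1-\epsilon$ fraction of its edges end at light vertices.
- (b) The sets $\pi_{e_i}(S_{u_i})$ are pairwise disjoint.
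- (c) $\rho\sum_i\sum_{a\in S_{u_i}}\Lambda_{(u_i,a)}=o(1)$.

Also $\mathbb E\sum_i|S_{u_i}|\le J\ell\le N_0/(1+\epsilon)$, so $\sum_i|S_{u_i}|\le N_0$ with probability at least $\epsilon/(1+\epsilon)$. Fix a star $s$ with all four properties.

The multiset $\{(\pi_{e_i}(a),i):i\in[J],\ a\in S_{u_i}\}$ is admissible. Lemma B.1 gives a target $z=(s,w)$ for which the set $X$ of distinct sampled points serving $z$ has $|X|\le t$.

**The target remains open.** Minimizing the quadratic in $\theta$ verifies the identity

$$
1-\sigma_S^2(z)=\min_\theta\Big\{\|\theta\|^2+\rho\sum_{x\in S}\big(\phi(x)^T(\phi(z)-\theta)\big)^2\Big\}. \tag{12}
$$

For $x\in X$, let $n'_x$ be $n_x$ restricted to the coordinates with $v$ light. By (a), $\|n'_x\|^2\ge1-\epsilon$. Choose

$$
\theta=\frac\eta{\sqrt{1-\eta}}\sum_{x\in X}\frac{n'_x}{\|n'_x\|^2}.
$$

For a sampled label point $x$, both $\phi(x)^T\theta$ and $\phi(x)^T\phi(z)$ equal $\eta\mathbf 1\{x\in X\}$. Label points thus contribute nothing to the sum in (12), however often they are repeated.

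Put $\Gamma=\eta^2/((1-\eta)(1-\epsilon)^2)$, so that $\|\theta\|^2\le\Gamma|X|$. Every helper is orthogonal to $\phi(z)$. It is also orthogonal to $\theta$ unless its vertex $v$ is light, and in that case Cauchy–Schwarz gives

$$
\big(\phi(v,\beta,j)^T\theta\big)^2\le\frac{\Gamma|X|}P\sum_{x\in X}q_x(v,\beta).
$$

Summing over the helper samples and using (c),

$$
1-\sigma_S^2(z)\le\Gamma|X|\Big(1+\rho\sum_{x\in X}\Lambda_x\Big)\le(1+o(1))\frac{1-5\epsilon}{(1-\epsilon)^2}\,\eta^2\rho<\frac{\eta^2\rho}{1+2\epsilon}.
$$

So $z$ is open, and $C^*>(1-6\epsilon)L$.

### B.5 Completing the proof

The quantities $|D|$, $1/c_{\min}$ and $1/(1-\xi)$ are polynomial in $n$. So is $C^*$, since sampling every target once is feasible.

Both variance comparisons above have inverse-polynomial margins and concern designs of polynomial size. They persist if we add a sufficiently small multiple of the identity to the kernel matrix, renormalize, and round the data to polynomially many bits.

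Finally, $(1+\epsilon)(1-7\epsilon)<1-6\epsilon$. An efficient algorithm with ratio $(1-7\epsilon)L$ would therefore distinguish the two cases in randomized polynomial time. Rescaling $\epsilon$ proves the theorem. $\blacksquare$

## C Proof for the TruVaR Rule (Proposition 3.3)

Let $a>0$ be small. Put $r=2a/(2a+\sigma^2)$, $a'=r(1+\sigma^2)<1$ and $\xi^2=1-r/2$. With independent standard normals $\zeta,\zeta_0,\zeta_j,\zeta'_j$, define for $1\le j\le m$

$$
f(z_j)=\frac{\zeta_0+\zeta_j}{\sqrt2},\qquad f(x_\pm)=\sqrt a\,\zeta_0\pm\sqrt{1-a}\,\zeta,\qquad f(x_j)=\sqrt{a'}\,\zeta_j+\sqrt{1-a'}\,\zeta'_j.
$$

The targets $z_j$ cost $\kappa$ each, and the points $x_\pm$ cost $1/2$ each. The point $x_j$ costs $\kappa'/j$, where $\kappa'=(1+\sigma^2)/(3a+\sigma^2)<\kappa$.

The sum of the samples at $x_+$ and $x_-$ reduces the variance of $\zeta_0$ by $r$, which closes every target. So $C^*\le1$. A sample at $x_j$ reduces the variance of $z_j$ by exactly $r/2$ and affects no other target.

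Suppose the rule has sampled exactly $x_m,\dots,x_{j+1}$. The best score among the points $x_i$ is that of $x_j$, namely

$$
\frac{jr}{2\kappa'}=\frac{ja}{1+\sigma^2}\cdot\frac{3a+\sigma^2}{2a+\sigma^2}.
$$

Each of $x_\pm$ scores at most $ja/(1+\sigma^2)$, and each target scores at most $jr/(2\kappa)$. The rule therefore picks $x_j$.

Open targets keep variance $1$, so the rule cannot stop before buying every $x_j$. It spends $\kappa'\sum_j1/j\ge\kappa'\ln m$. Since $\kappa'\to\kappa$ as $a\to0$, the claim follows. $\blacksquare$

## D Proof for Optimization and Level-Set Estimation (Corollary 3.4)

All calls to the planning algorithm meet their cost bounds with probability at least $1-\delta/2$.

Condition on the history through epoch $i$. For $x\in M_{i-1}$, the value $f(x)$ is Gaussian with standard deviation at most $\xi_i$. It lies outside its interval with probability at most $e^{-\beta_i/2}$. Summing over $x$ and $i$, all intervals are valid with probability at least $1-\delta/2$.

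On this event, no maximizer is discarded and every classification is correct. In BO, the interval of a remaining point does not lie entirely below that of a maximizer, so the point is $4\eta_i$-optimal. In LSE, the interval of a remaining point contains $f_0$, so $|f(x)-f_0|\le2\eta_i$.

Thus $M_i\subseteq\overline M_i$ for all $i$, which gives $\alpha$-accuracy after epoch $I$. The cost bound follows from Theorem 3.1, since $L(\kappa,|M|)$ and $C^*(\xi,M)$ are non-decreasing in $M$. $\blacksquare$
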